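# Learning Fallible Automata Layer by Layer

Claude

*Autonomous unpublished manuscript*

**Keywords:** Deterministic Finite Automata, Membership Queries, Persistent Errors, Uniform Distribution, Farthest-First Selection

## 1. Introduction

Imagine that the only record of a machine's behavior is a huge table, in which almost half of the entries were damaged at random. Any entry can be looked up, but reading it twice reveals nothing new. If the machine was simple, we may still hope to rebuild it from a small part of the table, and so obtain answers more reliable than the table itself.

Ron and Rubinfeld [8] proved that this can be done when the machine is a deterministic finite automaton (DFA). They model the table as an expert that answers membership queries. Its errors are independent and persistent, and occur at an unknown rate bounded away from 1/2. In polynomial time, their algorithm finds a DFA that is close to the target under the uniform distribution.

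We give a short proof of their theorem by means of a different algorithm. The hypothesis has one layer of states for each input length, and its states are strings. To form a layer, we extend the strings of the previous layer by one symbol. While many suffixes remain for testing, we keep only as many extensions as the target may have states, always taking next the one that looks least like those already taken. Each state is then labeled by a majority vote.

The analysis needs only Hoeffding's inequality, the union bound and the pigeonhole principle. Unlike the proof in [8], it does not estimate the error rate, maintain similarity graphs, repair an observation table, or treat good, bad and small classes separately. The hypothesis is still a DFA, and the running time is still polynomial in all parameters, including $\ln(1/\delta)$ for confidence $1-\delta$.

## 2. Related Results

The closest work is [8], and we know of no other proof of its theorem. We reuse four of its ideas:

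- the formula for the probability that two noisy answers differ;
- the fact that, for a target with $n$ states, two of any $n+1$ strings reach the same state (used there to estimate the error rate);
- a union bound over all pairs that the algorithm might compare;
- majority labeling of states that record a class of prefixes together with a short suffix.

Everything we need about these is proved below.

Naming states by strings and examining their one-symbol extensions is the basis of Angluin's algorithm [1]. Gopalan, Klivans and Meka [5, Section 6] learn branching programs under the uniform distribution from error-free queries. They keep representative prefixes in each layer, using a fixed distance threshold, and the errors of the layers add up. Section 4 adapts their approach to strings of varying length.

We choose representatives by Gonzalez's farthest-first rule [4]. We choose labels by minimizing disagreements with a noisy sample, as Angluin and Laird [2] do. Our contribution is to combine these tools. The point is that noise shifts and rescales all distances within a layer in the same way. A threshold would have to be calibrated against this change, whereas the farthest-first rule is unaffected by it.

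Persistent errors have also been studied in other settings. Jackson, Shamir and Shwartzman [7] treat DNF formulas. Ye et al. [9] examine experimentally how Angluin's algorithm responds to noise. Chen, Trivedi and Velasquez [3] learn DFAs from persistently noisy queries, but their teacher also returns valid counterexamples, which are not available here.

## 3. Preliminaries

Let $\Sigma$ be an alphabet of size $k\ge2$, and let $\lambda$ be the empty string. The target is a DFA $A$ with at most $n$ states, and $f(w)\in\{0,1\}$ is the label it gives to $w$. Let $X_j$ be the set of strings of length at most $j$. Fix $L\ge1$ and put $T=|X_L|$.

The expert's answer $\mathcal E(w)$ differs from $f(w)$ with probability $\eta\le 1/2-\gamma$, independently for different strings. Repeated queries receive the same answer, so we regard the whole table $\mathcal E$ as drawn before the algorithm starts. The learner is given $\Sigma$, $n$, $L$, $\gamma\in(0,1/2]$ and $\epsilon,\delta\in(0,1]$, but not $\eta$. (In [8], $n$ and $\gamma$ are called $n_b$ and $\gamma_b$.) In the analysis we write

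$$c=2\eta(1-\eta),\qquad \mu=1-2\eta\ge2\gamma .$$

**Definition.** For a DFA $B$, let $\mathrm{err}(B)$ be the fraction of $w\in X_L$ whose label $B(w)$ differs from $f(w)$. We call $B$ *$\epsilon$-good* if $\mathrm{err}(B)\le\epsilon$.

**Definition.** For strings $u,v$ of the same length $i\le L$, the *true distance* $d(u,v)$ is the fraction of $y\in X_{L-i}$ with $f(uy)\ne f(vy)$. It is $0$ if $u$ and $v$ reach the same state of $A$.

As in [8], $L$ must be at least logarithmic. The assumption is written there as $L=\Omega(\log_k n)$, with its dependence on $\epsilon,\gamma,\delta$ left implicit. We use the explicit form

$$T\ \ge\ \frac{2^7nk}{\epsilon^4\gamma^6}\,\ln^3\frac T\delta. \tag{1}$$

Section 8 shows that (1) asks less than the proof in [8] uses, and that the theorem is false without some such dependence.

The only result we quote is the following.

**Inequality 1** (Hoeffding [6]). *For $\rho>0$, the average of $s$ independent $0/1$ random variables differs from its expectation by more than $\rho$ with probability at most $2e^{-2\rho^2s}$.*

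## 4. Layered automata and an infallible expert

We first show that if every transition is nearly right, then correct labels on the states give a good hypothesis.

**Definition.** A *frame* consists of nonempty layers $R_i\subseteq\Sigma^i$, for $0\le i\le L$, and a transition function $\tau$ on their union. The starting state is $\lambda$. If $r\in R_i$ with $i<L$, then $\tau(r,\sigma)\in R_{i+1}$. The states of $R_L$ loop to themselves. The frame is *$\beta$-accurate* if $d(r\sigma,\tau(r,\sigma))\le\beta$ for every state $r\notin R_L$ and every $\sigma\in\Sigma$.

Labeling the states of a frame by $0$ and $1$ turns it into a DFA.

**Lemma 1.** *Let $B^*$ be obtained from a $\beta$-accurate frame by giving each state $r$ the label $f(r)$. Then $\mathrm{err}(B^*)\le L\beta$.*

**Proof.** Let $w=\sigma_1\cdots\sigma_\ell$ be uniform in $X_L$. For $0\le i\le\ell$, let $p_i$ be the state of the frame after $i$ symbols, and put $w_i=p_i\sigma_{i+1}\cdots\sigma_\ell$. Then $f(w_0)=f(w)$ and $f(w_\ell)=B^*(w)$. So if $B^*$ errs on $w$, there is an $i\in\{1,\dots,L\}$ such that $\ell\ge i$ and $f(w_{i-1})\ne f(w_i)$.

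Fix $i$, and condition on $\ell\ge i$ and on $\sigma_1,\dots,\sigma_i$. This determines $p_{i-1}$ and $p_i$, and the remainder $y$ of $w$ is uniform in $X_{L-i}$. Since $w_{i-1}=p_{i-1}\sigma_iy$ and $w_i=p_iy$, their labels differ with probability $d(p_{i-1}\sigma_i,p_i)\le\beta$. Summing over $i$ proves the lemma. ■

## 5. Overview of the Algorithm

The algorithm has three stages.

1. It draws random test strings. With probability at least $1-\delta$, all the estimates it could compute from them are accurate at once (Subsection 6.1). The rest of the analysis is deterministic.
2. It builds an accurate frame (Subsection 6.2). Early layers are cut down to $n$ states. In the last layers too few suffixes remain for testing, but for the same reason we can afford to keep every extension.
3. It labels the frame by majority vote, which does almost as well as the correct labels of Lemma 1 (Subsection 6.3).

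## 6. The Learning Algorithm

Set

$$\alpha=\frac{\epsilon\gamma^2}{L},\qquad m=\left\lceil\frac2{\alpha^2}\ln\frac{8T^2}\delta\right\rceil,\qquad K=n^{nkL}\,2^{n(L+km)},\qquad M=\left\lceil\frac8{\epsilon^2\gamma^2}\ln\frac{8K}\delta\right\rceil .$$

We have $2\le m\le M$. Condition (1) is used only to ensure that $M\le T$, which we now check.

Put $\Lambda=\ln(T/\delta)\ge1$ and $\Phi=\Lambda^3/(\epsilon^2\gamma^4)\ge16\Lambda^3$. By (1), $T\ge8n$, so $\ln n$ and $\ln(8/\delta)$ are at most $\Lambda$. Also $L\le\log_2T\le1.5\Lambda$. Hence $m\le1+13.5\Phi\le14\Phi$, and

$$\ln(8K/\delta)\le4nk\Lambda^2+nkm\ln2\le11nk\Phi .$$

Therefore $M\le1+88nk\Phi/(\epsilon\gamma)^2\le T$.

Let $t$ be the largest $i\in\{0,\dots,L\}$ with $|X_{L-i}|\ge m$. It exists because $T\ge m$, and $t<L$ because $m\ge2$. By maximality,

$$|X_{L-t}|=1+k|X_{L-t-1}|\le km .$$

Let $\mathcal H$ be the family of DFAs of the following shape. There are layers $0,\dots,t$, each with $n$ numbered states, and the first state of layer $0$ is the starting state. Transitions from layer $i<t$ lead to layer $i+1$. Each state of layer $t$ is the root of its own complete $\Sigma$-labeled tree of depth $L-t$, whose leaves loop to themselves.

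Such a DFA has at most $n(L+km)$ states. It is specified by their labels and by $nkt$ transitions with $n$ choices each. Thus $|\mathcal H|\le K$. The family $\mathcal H$ does not depend on the expert's answers.

### 6.1. Drawing the test strings

For each $1\le i\le t$, draw a list $V_i$ of $m$ uniform strings from $X_{L-i}$. Draw also a list $W$ of $M$ uniform strings from $X_L$. All draws are independent, and repetitions are counted.

**Definition.** For distinct $u,v\in\Sigma^i$ with $1\le i\le t$, the *observed distance* $\Delta(u,v)$ is the fraction of $y$ in $V_i$ with $\mathcal E(uy)\ne\mathcal E(vy)$. For a DFA $B$, the *observed error* $\mathrm{obs}(B)$ is the fraction of $w$ in $W$ with $B(w)\ne\mathcal E(w)$.

**Lemma 2.** *With probability at least $1-\delta$, both of the following hold.*

*(a) For all $1\le i\le t$ and all distinct $u,v\in\Sigma^i$,* $\ |\Delta(u,v)-c-\mu^2d(u,v)|\le\alpha$.

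*(b) For all $B\in\mathcal H$,* $\ |\mathrm{obs}(B)-\eta-\mu\,\mathrm{err}(B)|\le\epsilon\gamma/2$.

Both parts rest on one observation.

**Observation 1.** *Let $(Z_y)_{y\in Y}$ be independent $0/1$ variables, and let $\bar z$ be the average of their expectations. Independently of them, draw $s\le|Y|$ independent uniform elements of $Y$. The average of $Z_y$ over these draws differs from $\bar z$ by more than $\rho$ with probability at most $4e^{-\rho^2s/2}$.*

**Proof.** By Inequality 1, the average over all of $Y$ is within $\rho/2$ of $\bar z$, except with probability at most $2e^{-\rho^2|Y|/2}$. Now fix the values of all the $Z_y$. By Inequality 1 again, the average over the draws is within $\rho/2$ of the average over $Y$, except with probability at most $2e^{-\rho^2s/2}$. ■

**Proof of Lemma 2.** *(a)* Fix $u\neq v$ of length $i$. For $y\in X_{L-i}$, let $Z_y$ indicate that $\mathcal E(uy)\ne\mathcal E(vy)$. Since $u$ and $v$ are distinct and equally long, all the strings $uy$ and $vy$ are distinct. Hence the $Z_y$ are independent.

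Exactly one of two answers is wrong with probability $c$. So $Z_y$ has expectation $c$ if $f(uy)=f(vy)$, and $1-c=c+\mu^2$ otherwise. Thus $\bar z=c+\mu^2d(u,v)$. As $|X_{L-i}|\ge m$, Observation 1 shows that this pair violates (a) with probability at most $4e^{-\alpha^2m/2}\le\delta/(2T^2)$. There are at most $T^2$ pairs in all.

*(b)* Fix $B$. For $w\in X_L$, let $Z_w$ indicate that $B(w)\ne\mathcal E(w)$. These variables are independent, with expectation $\eta$ if $B(w)=f(w)$, and $1-\eta=\eta+\mu$ otherwise. Thus $\bar z=\eta+\mu\,\mathrm{err}(B)$. As $T\ge M$, Observation 1 shows that $B$ violates (b) with probability at most $4e^{-\epsilon^2\gamma^2M/8}\le\delta/(2K)$. There are at most $K$ choices of $B$. ■

The lemma covers all pairs and all of $\mathcal H$. It therefore applies also to those that the algorithm selects after seeing the expert's answers.

### 6.2. Choosing the layers

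Write $\Delta(u,R)=\min_{r\in R}\Delta(u,r)$ for $u\notin R$. The frame is built by the procedure in Figure 1, with ties broken arbitrarily.

```
Procedure Build-Frame()

R_0 ← {λ}
for i = 1 to L do
    C ← { rσ : r ∈ R_{i-1}, σ ∈ Σ }
    if i > t or |C| ≤ n then R_i ← C
    else
        R_i ← { any one string of C }
        while |R_i| < n do
            add to R_i a string u ∈ C \ R_i with largest Δ(u, R_i)
    for every rσ ∈ C do
        if rσ ∈ R_i then τ(r,σ) ← rσ
        else τ(r,σ) ← a string v ∈ R_i with smallest Δ(rσ, v)
```

*Figure 1.* Procedure *Build-Frame*

**Lemma 3.** *If (a) holds, then the frame is $\epsilon/(2L)$-accurate.*

**Proof.** Consider a transition into layer $i$, and put $u=r\sigma$ and $v=\tau(r,\sigma)$. If $u\in R_i$, then $v=u$ and $d(u,v)=0$.

Otherwise, let $r_1,\dots,r_n$ be the members of $R_i$ in the order chosen, and put $r_{n+1}=u$. Two of these $n+1$ distinct strings, say $r_a$ and $r_b$ with $a<b$, reach the same state of $A$. Let $S=\{r_1,\dots,r_{b-1}\}$. Then

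$$\Delta(u,v)=\Delta(u,R_i)\le\Delta(u,S)\le\Delta(r_b,S)\le\Delta(r_b,r_a)\le c+\alpha .$$

The second inequality holds because either $r_b=u$, or $r_b$ was chosen as farthest from $S$ while $u$ was available. The last one is (a), since $d(r_b,r_a)=0$.

By (a) we also have $\Delta(u,v)\ge c+\mu^2d(u,v)-\alpha$. The unknown $c$ cancels, leaving

$$d(u,v)\le\frac{2\alpha}{\mu^2}\le\frac{\alpha}{2\gamma^2}=\frac{\epsilon}{2L}.\qquad ■$$

### 6.3. Labeling the states

Label each state by the majority value of $\mathcal E(w)$ over the strings $w$ in $W$ whose run through the frame ends in that state. Use $0$ if there is a tie or no such string. The resulting DFA $A'$ is the output of the algorithm.

**Lemma 4.** *If (b) holds, then $\mathrm{err}(A')\le\mathrm{err}(B)+\epsilon/2$ for every DFA $B$ obtained by labeling the same frame.*

**Proof.** The layers $R_0,\dots,R_t$ have at most $n$ states each, and the later layers form complete trees rooted in $R_t$. After padding with unreachable states and renaming, both $A'$ and $B$ belong to $\mathcal H$. So (b) applies to both.

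At each state, the majority label minimizes the number of disagreements with the expert on $W$. Hence $\mathrm{obs}(A')\le\mathrm{obs}(B)$, and (b) gives $\mu\,\mathrm{err}(A')\le\mu\,\mathrm{err}(B)+\epsilon\gamma$. Divide by $\mu\ge2\gamma$. ■

## 7. Putting the stages together

With probability at least $1-\delta$, both (a) and (b) hold, by Lemma 2. In that case Lemmas 3 and 1 show that the frame has a labeling with error at most $\epsilon/2$. Lemma 4 then gives $\mathrm{err}(A')\le\epsilon$.

In every run, each of the first $t$ layers requires queries on at most $nk$ candidates with $m$ suffixes each, and the computation of at most $(nk)^2$ observed distances. The frame has at most $n(L+km)$ states, and labeling it takes $M$ queries and $M$ runs of length at most $L$. Since $\ln T\le(L+1)\ln k$, the numbers $m$, $\ln K$ and $M$ are polynomially bounded. We have obtained the main theorem of [8].

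**Theorem 1.** *Let the target be any DFA with at most $n$ states, let $\eta\le1/2-\gamma$, and let $L$ satisfy (1). With probability at least $1-\delta$, the algorithm of Section 6 outputs a DFA that is $\epsilon$-good under the uniform distribution on strings of length at most $L$. It asks at most $nkLm+M$ membership queries, and runs in time polynomial in $n$, $|\Sigma|$, $L$, $1/\gamma$, $1/\epsilon$ and $\ln(1/\delta)$.*

## 8. The Length Assumption Revisited

The proof is complete. This section only compares (1) with the assumption of [8].

*Condition (1) is a logarithmic bound on $L$.* We have $\ln(T/\delta)\le\ln T\cdot\ln(e/\delta)$, $\ \ln^3T\le11\sqrt T$ and $T\ge k^L$. So (1) holds whenever

$$L\ \ge\ 2\log_kn+2\log_k\frac{2^{11}k\ln^3(e/\delta)}{\epsilon^4\gamma^6}.$$

*The proof in [8] uses a stronger condition.* The sample drawn there has size $G\ln^3(GL^2/\delta)$, where $G=2^{14}k^2n^8/(\epsilon^4\gamma^6)$. The proof of Lemma 6 in [8] counts the sample strings as distinct strings. For example, it bounds the number of short sample strings by the number of short strings that exist. Distinctness requires $T$ to be at least the sample size, and hence $T\ge T_0=G\ln^3(G/\delta)$. The function $x/\ln^3(x/\delta)$ increases for $x\ge T_0$, and $\ln(T_0/\delta)\le4\ln(G/\delta)$. Thus $T/\ln^3(T/\delta)\ge G/64$, which implies (1).

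*No bound in terms of $n$ alone can suffice.* Let $\eta=1/2-\gamma$ and $0\le j\le L$. Consider one target that accepts nothing and another that accepts exactly $X_j$. Both have at most $j+2$ states. If $|X_j|>2\epsilon T$, then no hypothesis is $\epsilon$-good for both. Yet their experts can be coupled to agree on every string with probability $(1-2\gamma)^{|X_j|}$. So in this case any learner needs

$$(1-2\gamma)^{|X_j|}\le2\delta .$$

Taking $j=0$, $\gamma=1/4$ and $\delta=1/5$ shows that $T\ge1/(2\epsilon)$ is necessary even for two-state targets. Taking $j=L$ and $\epsilon<1/2$ shows that $T$ must also grow with $1/\gamma$ and $\ln(1/\delta)$.

## 9. Extensions and Further Research

Beyond its main theorem, [8] outlines three extensions. Two of them follow from our proof with small changes. In both we recompute the parameters of Section 6 as indicated, and assume $T\ge M$ in place of (1).

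### 9.1. Error rates that depend on the length

Suppose strings of length $j$ are mislabeled with probability $\eta_j\le1/2-\gamma$. Take $\alpha=2\epsilon\gamma^3/L$.

We only compare answers on strings of equal length. So in (a), $c$ becomes a constant depending only on the layer, and $\mu^2d(u,v)$ becomes a quantity between $4\gamma^2d(u,v)$ and $d(u,v)$. In (b), $\eta$ becomes the average error rate on $X_L$, and $\mu\,\mathrm{err}(B)$ becomes a quantity between $2\gamma\,\mathrm{err}(B)$ and $\mathrm{err}(B)$.

The proof of Lemma 3 now gives an $(\epsilon\gamma/L)$-accurate frame, so $\mathrm{err}(B^*)\le\epsilon\gamma$. The proof of Lemma 4 gives $2\gamma\,\mathrm{err}(A')\le\mathrm{err}(B^*)+\epsilon\gamma\le2\epsilon\gamma$, as required.

### 9.2. More than two outputs

Suppose there are $p\ge2$ outputs, and a wrong answer is uniform among the $p-1$ wrong values. Equivalently, the expert gives the true value with probability $\mu=1-\eta p/(p-1)\ge2\gamma$, and otherwise gives a uniform value. The expectations in Lemma 2 keep their form, with this $\mu$ and with $c=(1-\mu^2)(1-1/p)$. Replace the base $2$ in $K$ by $p$, and label each state by its most frequent answer. The rest of the proof is unchanged.

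### 9.3. Further research

The third extension in [8] concerns errors with only bounded independence. Our argument does not cover it, since the union bounds of Lemma 2 need exponentially small tails. Also, our bound on the size of the hypothesis is polynomial in $L$, whereas the bound in [8] is logarithmic in $L$, though of higher degree in $n$. It would be interesting to obtain either refinement with an equally short proof.
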